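# A short proof of the asymptotic normality of the posterior distribution for piecewise linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Bernstein–von Mises theorem of Launay, Philippe and Lamarche for two-phase regression with an unknown break-point, including the convergence of moments. Using a secant of the regression function in place of its derivative, we write the residual sum of squares exactly as a quadratic polynomial whose coefficients depend on the break-point alone. Kolmogorov's maximal inequality controls the random coefficients, and Laplace's method concludes. No regularised problem is needed, and the compactness assumption on the maximum likelihood estimator (MLE) is removed.

*Keywords:* Bernstein–von Mises theorem; posterior distribution; MLE; piecewise regression.

## 1 Introduction

Let the observations $X_{1:n}=(X_1,\dots,X_n)$ follow the continuous two-phase model
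$$X_i=\mu(\eta,t_i)+\xi_i,\qquad \mu(\eta,x)=\gamma\min(x-u,0),\qquad \eta=(\gamma,u), \tag{1.1}$$
where the $t_i$ are known and the $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. The slope $\gamma$, the break-point $u$ and the variance $\sigma^2$ are unknown. In electricity load forecasting, $t_i$ is a temperature and $u$ is the threshold below which heating is switched on.

The main result of Launay, Philippe and Lamarche (2012), hereafter LPP, is their Theorem 2.2. It states that the posterior distribution, centred at the MLE and rescaled by $\sqrt n$, approaches a Gaussian law in a polynomially weighted $L^1$ norm. The difficulty is that the likelihood has a kink at each $u=t_i$. Following Sylwester (1965) and Feder (1975), LPP delete the observations near the true break-point. They treat the resulting smooth "pseudo-problem" by a third-order expansion, as in Ghosh et al. (2006), and return to the full problem using lemmas of Feder.

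Kinks are no obstacle in principle to the general theories of Le Cam (see van der Vaart, 1998, Chapter 10) and of Ibragimov and Has'minskii (1981), but those theories leave much to be done here. Starting from Theorem 10.1 of van der Vaart, one must pass to non-identically distributed data, build tests over a non-compact parameter space, add the moments, and study the MLE separately. Among recent criteria with short proofs, that of Miller (2021, Theorem 4) asks for a cubic bound on the remainder of a quadratic expansion, and that of Brunel (2026) asks for a concave log-likelihood. Least squares estimators in closely related kink models are studied by Hušková (1998), Chan and Tsay (1998) and Hansen (2017).

We prove the theorem of LPP directly, using none of these results. The proof rests on the exact identity (2.5), which yields both the local limit of the likelihood and its tail bound.

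The individual devices are classical. The secant factorisation is that of Hadamard's lemma. Writing the increment of a piecewise linear function as an integral of indicators is familiar from Knight (1998). Maximal inequalities for partial sums are a standard tool of change-point analysis. The comparison argument of Section 4 is the usual one for M-estimators (van der Vaart, 1998, proof of Theorem 5.23), and the final integration is Laplace's method, much as in Ghosh et al. (2006) and LPP.

Write $\theta=(\eta,\sigma^2)$, and let $\theta_0=(\eta_0,\sigma_0^2)=(\gamma_0,u_0,\sigma_0^2)$ be the true value. The log-likelihood is
$$l_n(\theta)=-\frac n2\log(2\pi\sigma^2)-\frac{S_n(\eta)}{2\sigma^2},\qquad S_n(\eta)=\sum_{i=1}^n\big(X_i-\mu(\eta,t_i)\big)^2. \tag{1.2}$$
The first three assumptions of LPP are in force throughout.

**Assumption (A1).** The $t_i$ lie in a compact interval $T=[\underline u,\overline u]$. The empirical distribution function $F_n$ of $t_1,\dots,t_n$ converges pointwise to a distribution function $F$ that is continuously differentiable on $T$.

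**Remark 1.** As in Remark 2 of LPP, this means that $F$ has density $f=F'$ on $T$. By weak convergence, $\int\psi\,dF_n\to\int\psi\,dF$ for every bounded, piecewise continuous $\psi$. We treat the $t_i$ as fixed. A random design that is independent of the noise and satisfies (A1) almost surely is covered by conditioning.

**Assumption (A2).** $\theta_0$ belongs to $\Theta=H\times(0,\infty)$, where $H=(\mathbb R\setminus\{0\})\times(\underline u,\overline u)$.

**Assumption (A3).** $f>0$ on $(\underline u,\overline u)$.

**Remark 2.** LPP also assume, as (A4), that the MLE eventually stays in a compact subset of $\Theta$. We do not. The MLE $\hat\theta_n=(\hat\eta_n,\hat\sigma_n^2)$ is any $\Theta$-valued statistic that maximises $l_n$ whenever the maximum is attained.

Section 2 states the theorem, introduces the identity, and deduces the theorem from two estimates on the likelihood. These rely on the study of the MLE in Sections 3 and 4. A discussion follows in Section 5. Two proofs are deferred to Section 6, and the one technical lemma to Section 7.

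**Notations.** The letters $c,C$ denote positive non-random constants that may change from line to line. A prime denotes transposition, and "w.h.p." means with probability tending to one. We write $r_n(h)=o_{\mathbb P}(1)$ *locally uniformly* if $\sup_{\|h\|\le R}|r_n(h)|\to0$ in probability for every $R$. This property is preserved when $h$ is shifted by a random vector that is $O_{\mathbb P}(1)$. Results of LPP are numbered as in the arXiv version.

## 2 Bayesian consistency

### 2.1 Asymptotic normality of the posterior distribution

The asymptotic Fisher information matrix is
$$I(\theta_0)=\begin{pmatrix}\sigma_0^{-2}J&0\\0&\frac12\sigma_0^{-4}\end{pmatrix},\qquad J=\int_{\underline u}^{u_0}\begin{pmatrix}(x-u_0)^2&-\gamma_0(x-u_0)\\-\gamma_0(x-u_0)&\gamma_0^2\end{pmatrix}dF(x). \tag{2.1}$$
By (A2) and (A3), $J$ is the Gram matrix of two linearly independent functions, so it is positive definite. Let
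$$\varphi(t)=(2\pi)^{-3/2}|I(\theta_0)|^{1/2}e^{-\frac12t'I(\theta_0)t}.$$

**Theorem 2.1.** *Assume (A1)–(A3). Let $\pi$ be a prior density on $\Theta$, continuous and positive at $\theta_0$, with $\int_\Theta\|\theta\|^{k_0}\pi(\theta)\,d\theta<\infty$ for some integer $k_0\ge0$. Let $\tilde\pi_n(\cdot\mid X_{1:n})$ be the posterior density of $t=\sqrt n(\theta-\hat\theta_n)$. Then, for every $0\le k\le k_0$,*
$$\int_{\mathbb R^3}\|t\|^k\,\big|\tilde\pi_n(t\mid X_{1:n})-\varphi(t)\big|\,dt\xrightarrow{\ \mathbb P\ }0. \tag{2.2}$$

### 2.2 Secant representation

For $x,u\in T$ we have
$$\min(x-u,0)=-\int_{\underline u}^u\mathbf 1\{x\le v\}\,dv. \tag{2.3}$$
Hence, for every $\eta\in\mathbb R\times T$,
$$\mu(\eta,x)-\mu(\eta_0,x)=(\gamma-\gamma_0)\min(x-u,0)-\gamma_0\int_{u_0}^u\mathbf 1\{x\le v\}\,dv=(\eta-\eta_0)'g_u(x),$$
where
$$g_u(x)=\Big(\min(x-u,0),\ -\gamma_0\int_0^1\mathbf 1\{x\le u_0+\lambda(u-u_0)\}\,d\lambda\Big)'. \tag{2.4}$$
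The $i$-th residual is therefore $\xi_i-(\eta-\eta_0)'g_u(t_i)$. Squaring and summing gives
$$S_n(\eta)-S_n(\eta_0)=h'J_n(u)h-2h'Z_n(u),\qquad h=\sqrt n(\eta-\eta_0), \tag{2.5}$$
with
$$J_n(u)=\int g_ug_u'\,dF_n,\qquad Z_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,g_u(t_i).$$

Identity (2.5) has no remainder, and its coefficients do not involve $\gamma$. Lemma 7.2 shows that they behave as in a linear model: $J_n(u)$ is uniformly positive definite for $u$ away from $\underline u$, $Z_n(u)$ is uniformly bounded in probability, and both are nearly constant close to $u_0$.

### 2.3 From the likelihood to the posterior distribution

Put
$$\Lambda_n(t)=2\big[l_n(\hat\theta_n)-l_n(\hat\theta_n+t/\sqrt n)\big],\qquad t\in\mathbb R^3,$$
with the conventions $l_n=-\infty$ and $\pi=0$ outside $\Theta$. The following proposition is proved in Section 6.1.

**Proposition 2.2.** *We have $\hat\theta_n\to\theta_0$ in probability. Moreover:*

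*(a) $\Lambda_n(t)=t'I(\theta_0)t+o_{\mathbb P}(1)$ locally uniformly.*

*(b) There are $c>0$ and $A_n=O_{\mathbb P}(1)$ such that, w.h.p., $\Lambda_n(t)\ge c\min(\|t\|^2,n)-A_n$ for all $t\in\mathbb R^3$.*

**Proof of Theorem 2.1.** Let
$$w(t)=1+\|t\|^{k_0},\qquad G_n(t)=\pi(\hat\theta_n+t/\sqrt n)\,e^{-\Lambda_n(t)/2},\qquad G(t)=\pi(\theta_0)\,e^{-t'I(\theta_0)t/2}.$$
Then $\tilde\pi_n=G_n/m_n$ and $\varphi=G/m$, where $m_n=\int G_n$ and $m=\int G>0$. It is enough to prove that
$$\int w\,|G_n-G|\xrightarrow{\ \mathbb P\ }0. \tag{2.6}$$
Indeed, (2.6) gives $m_n\to m$ in probability, and the integral in (2.2) is at most
$$m_n^{-1}\int w\,|G_n-G|+|m_n^{-1}-m^{-1}|\int wG.$$

Choose $r\in(0,1]$ such that $\pi$ is bounded on the ball of centre $\theta_0$ and radius $2r$. W.h.p., $\|\hat\theta_n-\theta_0\|<r$ and the bound (b) holds. We work on this event, fix $R>0$, and consider three regions.

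On $\|t\|\le R$, part (a), the consistency of $\hat\theta_n$ and the continuity of $\pi$ at $\theta_0$ give $\sup|G_n-G|\to0$ in probability.

On $R<\|t\|\le r\sqrt n$, the prior factor is bounded, so (b) gives $G_n(t)\le Ce^{A_n/2}e^{-c\|t\|^2/2}$.

On $\|t\|>r\sqrt n$, we use (b) and return to the variable $\theta$:
$$\int_{\|t\|>r\sqrt n}wG_n\le e^{A_n/2}\,e^{-cr^2n/2}\,n^{(3+k_0)/2}\int_\Theta\big(1+\|\theta-\hat\theta_n\|^{k_0}\big)\pi(\theta)\,d\theta.$$
The last integral is bounded by the moment assumption, so the right-hand side is $o_{\mathbb P}(1)$.

Altogether,
$$\int w\,|G_n-G|\le o_{\mathbb P}(1)+Ce^{A_n/2}\int_{\|t\|>R}w(t)\,e^{-c\|t\|^2/2}\,dt+\int_{\|t\|>R}wG.$$
The factor $Ce^{A_n/2}$ is $O_{\mathbb P}(1)$ and does not depend on $R$. Letting $n\to\infty$ and then $R\to\infty$ proves (2.6). ∎

**Corollary 2.3.** *If the assumptions of Theorem 2.1 hold with $k_0=1$, the posterior mean $\tilde\theta_n$ satisfies $\sqrt n(\tilde\theta_n-\hat\theta_n)\to0$ in probability.*

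**Proof.** This vector equals $\int t\,(\tilde\pi_n-\varphi)\,dt$. Apply (2.2) with $k=1$. ∎

## 3 Consistency of the MLE

The existence of the MLE, its rate and the tail bound all come from one inequality, proved in Section 6.2. Let $q(v)=\min(\|v\|^2,1)$, and note that $q(v_1+v_2)\le2q(v_1)+2q(v_2)$.

**Proposition 3.1.** *There are $c>0$ and $0\le B_n=O_{\mathbb P}(1)$ such that, w.h.p.,*
$$S_n(\eta)-S_n(\eta_0)\ge c\,n\,q(\eta-\eta_0)-B_n\qquad\text{for all }\eta\in\mathbb R\times T. \tag{3.1}$$

**Theorem 3.2.** *W.h.p., $l_n$ attains its maximum on $\Theta$, $\hat\eta_n$ minimises $S_n$ on $H$, $\hat\sigma_n^2=S_n(\hat\eta_n)/n$, and*
$$S_n(\eta)-S_n(\hat\eta_n)\ge\tfrac c2\,n\,q(\eta-\hat\eta_n)-2B_n\qquad\text{for all }\eta\in H, \tag{3.2}$$
*with $c$ and $B_n$ as in (3.1). Moreover, $\hat\eta_n-\eta_0=O_{\mathbb P}(n^{-1/2})$ and $\hat\sigma_n^2\to\sigma_0^2$ in probability.*

**Proof.** Fix a closed ball in $H$ centred at $\eta_0$. By (3.1), w.h.p. $S_n>S_n(\eta_0)$ outside this ball, so the continuous function $S_n$ attains its minimum on $H$. Since $S_n(\eta_0)=\sum_i\xi_i^2$, (3.1) also gives
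$$\sum_{i=1}^n\xi_i^2-B_n\le\min_HS_n\le\sum_{i=1}^n\xi_i^2. \tag{3.3}$$
Thus $n^{-1}\min_HS_n\to\sigma_0^2>0$ in probability.

When this minimum is attained and positive, (1.2) shows that the maximisers of $l_n$ are exactly the pairs $(\eta,S_n(\eta)/n)$ with $\eta$ a minimiser of $S_n$. This identifies the MLE and proves the consistency of $\hat\sigma_n^2$.

Taking $\eta=\hat\eta_n$ in (3.1) gives $cn\,q(\hat\eta_n-\eta_0)\le B_n$, whence the rate. Finally, (3.2) follows from this bound and (3.1), because $S_n(\hat\eta_n)\le S_n(\eta_0)$ and $q(\eta-\eta_0)\ge\frac12q(\eta-\hat\eta_n)-q(\hat\eta_n-\eta_0)$. ∎

## 4 Asymptotic distribution of the MLE

Let $\hat h_n=\sqrt n(\hat\eta_n-\eta_0)$ and $h_n^*=J^{-1}Z_n(u_0)$. Both are $O_{\mathbb P}(1)$, by Theorem 3.2 and Lemma 7.2(ii).

**Proposition 4.1.** *We have $\hat h_n-h_n^*=o_{\mathbb P}(1)$ and, locally uniformly in $s\in\mathbb R^2$,*
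$$S_n(\hat\eta_n+s/\sqrt n)-S_n(\hat\eta_n)=s'Js+o_{\mathbb P}(1). \tag{4.1}$$

**Proof.** Put $V_n(h)=S_n(\eta_0+h/\sqrt n)-S_n(\eta_0)$. By (2.5) and Lemma 7.2(iii) with $\delta_n=R/\sqrt n$,
$$V_n(h)=h'Jh-2h'Jh_n^*+o_{\mathbb P}(1)\qquad\text{locally uniformly.}$$
W.h.p. the point $\eta_0+h_n^*/\sqrt n$ lies in $H$, so the minimality of $\hat\eta_n$ gives
$$0\ge V_n(\hat h_n)-V_n(h_n^*)=(\hat h_n-h_n^*)'J(\hat h_n-h_n^*)+o_{\mathbb P}(1).$$
As $J$ is positive definite, $\hat h_n-h_n^*=o_{\mathbb P}(1)$. Then (4.1) follows from
$$V_n(\hat h_n+s)-V_n(\hat h_n)=s'Js+2s'J(\hat h_n-h_n^*)+o_{\mathbb P}(1),$$
which holds locally uniformly in $s$. ∎

We also recover Theorem 4.2 of LPP, although Theorem 2.1 does not need it.

**Corollary 4.2.** *$\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $\mathcal N(0,I(\theta_0)^{-1})$.*

**Proof.** By Proposition 4.1 and (3.3),
$$\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\begin{pmatrix}J^{-1}g_{u_0}(t_i)\,\xi_i\\ \xi_i^2-\sigma_0^2\end{pmatrix}+o_{\mathbb P}(1).$$
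The summands are independent and centred, with bounded third absolute moments. Since $\mathbb E\xi_i^3=0$ and $J_n(u_0)\to J$, their average covariance tends to $\operatorname{diag}(\sigma_0^2J^{-1},2\sigma_0^4)=I(\theta_0)^{-1}$. Lyapunov's central limit theorem applies. ∎

## 5 Discussion

The secant $g_u$ depends only on the scalar $u$. All the noise in (2.5) is therefore carried by one random walk, obtained by summing the $\xi_i$ in order of increasing temperature. This is why Kolmogorov's inequality suffices, with no covering argument and no construction of tests. The variance is separated from $\eta$ by a second exact identity, (6.1), so only the consistency of $\hat\sigma_n^2$ is needed.

The proof of Theorem 2.1 uses no central limit theorem and no exponential probability inequality. It applies unchanged to the posterior built from (1.2) when the true errors are merely i.i.d. and centred, with variance $\sigma_0^2$ and a finite fourth moment. The almost sure statements of LPP play no role and are not reproved here.

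The argument also bypasses two steps of the arXiv version of LPP that need repair. First, their equation (2.10) identifies the posteriors of the problem and the pseudo-problem up to a shift, although the two are built from different likelihoods. Second, their Lemma 7.8 bounds $n^{-1}\sum_i[\mu(\eta,t_i)-\mu(\eta_0,t_i)]^2$ below by a multiple of $\|\eta-\eta_0\|^2$ for all $\eta$. This fails for large $|\gamma|$, since $\mu(\eta,\cdot)\to0$ uniformly as $u\downarrow\underline u$ with $\gamma$ fixed. The truncation in $q$ accounts for this degeneracy.

## 6 Extensive proofs

### 6.1 Proofs of Section 2

**Proof of Proposition 2.2.** Consistency is part of Theorem 3.2, and we work on the event described there. Write $t=(s,z)\in\mathbb R^2\times\mathbb R$ and $(\eta,\sigma^2)=\hat\theta_n+t/\sqrt n$. We may assume that this point lies in $\Theta$: w.h.p. this holds for all $t$ in any fixed ball, and otherwise $\Lambda_n(t)=+\infty$ and (b) is trivial.

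Put $D_n(s)=S_n(\eta)-S_n(\hat\eta_n)\ge0$. Since $S_n(\hat\eta_n)=n\hat\sigma_n^2$, formula (1.2) gives
$$\Lambda_n(t)=\frac{D_n(s)}{\sigma^2}+n\Big(\log\frac{\sigma^2}{\hat\sigma_n^2}+\frac{\hat\sigma_n^2}{\sigma^2}-1\Big)=\frac{D_n(s)}{\sigma^2}+n\int_{\hat\sigma_n^2}^{\sigma^2}\frac{y-\hat\sigma_n^2}{y^2}\,dy. \tag{6.1}$$
By the mean value theorem for integrals, the last term equals $z^2/(2\tau^2)$ for some $\tau$ between $\hat\sigma_n^2$ and $\sigma^2$.

*Proof of (a).* Both $\sigma^2$ and $\tau$ tend to $\sigma_0^2$ in probability, locally uniformly in $t$. By (4.1), locally uniformly,
$$\Lambda_n(t)=\frac{s'Js}{\sigma_0^2}+\frac{z^2}{2\sigma_0^4}+o_{\mathbb P}(1)=t'I(\theta_0)t+o_{\mathbb P}(1).$$

*Proof of (b).* W.h.p. $\hat\sigma_n^2\le2\sigma_0^2$. If $\sigma^2\le3\sigma_0^2$, then $\tau\le3\sigma_0^2$ too, and (3.2) gives
$$\Lambda_n(t)\ge\frac{D_n(s)}{3\sigma_0^2}+\frac{z^2}{18\sigma_0^4}\ge c\big[\min(\|s\|^2,n)+z^2\big]-CB_n\ge c\min(\|t\|^2,n)-CB_n.$$
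If $\sigma^2>3\sigma_0^2$, then (6.1) gives
$$\Lambda_n(t)\ge n\int_{2\sigma_0^2}^{3\sigma_0^2}\frac{y-2\sigma_0^2}{9\sigma_0^4}\,dy=\frac n{18}.$$
So (b) holds with $A_n=CB_n$, after decreasing $c$ if necessary. ∎

### 6.2 Proofs of Section 3

**Proof of Proposition 3.1.** Fix $a\in(\underline u,u_0)$ such that
$$\kappa=\int_a^{\overline u}\mu(\eta_0,x)^2\,dF(x)-\sigma_0^2F(a)>0.$$
This is possible because, as $a\downarrow\underline u$, the expression tends to $\int\mu(\eta_0,x)^2\,dF(x)$, which is positive by (A2) and (A3).

*Situation A: $u\ge a$.* Let $N_n=\sup_{v\in T}\|Z_n(v)\|$, which is $O_{\mathbb P}(1)$ by Lemma 7.2(ii). By (2.5) and Lemma 7.2(i), for $n$ large enough,
$$S_n(\eta)-S_n(\eta_0)\ge c\|h\|^2-2N_n\|h\|\ge\frac c2\|h\|^2-\frac2cN_n^2.$$
Here $\|h\|^2\ge n\,q(\eta-\eta_0)$, and we set $B_n=2N_n^2/c$.

*Situation B: $u<a$.* Whatever the value of $\gamma$, we have $\mu(\eta,t_i)=0$ for $t_i>a$. Dropping the other terms of $S_n(\eta)$ gives
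$$S_n(\eta)-S_n(\eta_0)\ge\sum_{i=1}^n\big(X_i^2\,\mathbf 1\{t_i>a\}-\xi_i^2\big).$$
The right-hand side does not depend on $\eta$. Its terms are independent with bounded variances, and its mean is $n\kappa+o(n)$ by Remark 1. By Chebyshev's inequality, w.h.p. it is at least $n\kappa/2$.

Since $q\le1$, the two situations together give (3.1). ∎

## 7 Technical results

**Theorem 7.1** (Kolmogorov's inequality; Billingsley, 1995, Theorem 22.4). *If $Y_1,\dots,Y_m$ are independent and centred with finite variances, then for every $\varepsilon>0$,*
$$\mathbb P\Big(\max_{j\le m}|Y_1+\dots+Y_j|\ge\varepsilon\Big)\le\varepsilon^{-2}\sum_{j=1}^m\operatorname{Var}Y_j.$$

**Lemma 7.2.** *The coefficients in (2.5) have the following properties.*

*(i) For each $a\in(\underline u,u_0)$ there is $c>0$ such that, for $n$ large enough, $h'J_n(u)h\ge c\|h\|^2$ for all $u\in[a,\overline u]$ and $h\in\mathbb R^2$.*

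*(ii) $\sup_{u\in T}\|Z_n(u)\|=O_{\mathbb P}(1)$.*

*(iii) If $0<\delta_n\to0$ and $U_n=[u_0-\delta_n,u_0+\delta_n]$, then*
$$\sup_{u\in U_n}\|J_n(u)-J\|\to0,\qquad\sup_{u\in U_n}\|Z_n(u)-Z_n(u_0)\|\xrightarrow{\ \mathbb P\ }0.$$

**Proof.** Note first that $\|g_u(x)\|^2\le(\overline u-\underline u)^2+\gamma_0^2$ for all $x,u\in T$.

*Proof of (i).* For $x\le a\le u$, (2.4) reduces to $g_u(x)=(x-u,-\gamma_0)'$. The matrix $J_n(u)$ dominates the positive semi-definite matrix $\int_{[\underline u,a]}g_ug_u'\,dF_n$, which has bounded trace and determinant
$$\frac{\gamma_0^2}2\iint_{[\underline u,a]^2}(x-y)^2\,dF_n(x)\,dF_n(y).$$
This determinant does not depend on $u$, and it has a positive limit by (A1)–(A3). The claim follows, since the smallest eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace.

*Proof of (ii).* Let
$$W_n(v)=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,\mathbf 1\{t_i\le v\},\qquad M_n=\sup_{v\in T}|W_n(v)|.$$
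Arrange the indices by increasing $t_i$. Each $W_n(v)$ is then a partial sum of the $\xi_i/\sqrt n$, so Theorem 7.1 gives $\mathbb P(M_n\ge K)\le\sigma_0^2/K^2$ for every $K>0$. By (2.3) and (2.4),
$$Z_n(u)=-\Big(\int_{\underline u}^uW_n(v)\,dv,\ \ \gamma_0\int_0^1W_n\big(u_0+\lambda(u-u_0)\big)\,d\lambda\Big)'. \tag{7.1}$$
Hence $\sup_{u\in T}\|Z_n(u)\|\le CM_n=O_{\mathbb P}(1)$.

*Proof of (iii).* Let $p_n$ be the proportion of $t_1,\dots,t_n$ lying in $U_n$. For every $\varepsilon>0$ we have $\limsup p_n\le F(u_0+\varepsilon)-F(u_0-\varepsilon)$, so $p_n\to0$.

For $u\in U_n$, (2.4) gives
$$\|g_u(x)-g_{u_0}(x)\|\le\delta_n+|\gamma_0|\,\mathbf 1\{x\in U_n\},$$
and therefore $\|J_n(u)-J_n(u_0)\|\le C(\delta_n+p_n)$. Since $g_{u_0}(x)=(x-u_0,-\gamma_0)'\,\mathbf 1\{x\le u_0\}$, Remark 1 gives $J_n(u_0)\to J$. This proves the first limit.

Now let $\omega_n=\sup_{v\in U_n}|W_n(v)-W_n(u_0)|$. Each increment in this supremum is a difference of two partial sums of the $np_n$ variables $\xi_i/\sqrt n$ with $t_i\in U_n$. By Theorem 7.1,
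$$\mathbb P(\omega_n\ge2\varepsilon)\le\sigma_0^2\,p_n/\varepsilon^2\to0.$$
Finally, (7.1) gives
$$\sup_{u\in U_n}\|Z_n(u)-Z_n(u_0)\|\le\delta_nM_n+|\gamma_0|\,\omega_n=o_{\mathbb P}(1).\qquad∎$$
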